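\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\HH}{\mathbb H}
\newcommand{\K}{\mathcal K}
\newcommand{\HN}{\mathcal H_N}
\newcommand{\wto}{\rightharpoonup}
\newcommand{\eps}{\varepsilon}

\title{Exactly Solvable Multicritical Ensembles\\ at a Flat Zero of the Eigenvalue Density}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study even one-cut ensembles $e^{-N\,\mathrm{tr}\,V}$ whose eigenvalue density has a flat zero at the origin, meaning that the integrated density is rapidly varying there. This is the case $\alpha=\infty$ of Janik's densities $|x|^\alpha$. For every $\kappa\in(0,1]$ we construct a fixed $C^\infty$ potential whose correlation kernel, on the rescaled central interval $(-1,1)$, converges to an elementary kernel $\K_\kappa$. The scaling function is $\cosh\big(\theta\log\frac{1+y}{1-y}\big)$ with $2\cos2\pi\theta=\kappa$. These limits are all different, although the integrated densities agree asymptotically. The range of $\kappa$ is optimal: any scaling limit at such a zero is dominated by $\K_1$. Densities that are log-concave on each side of the zero give $\kappa=1$, and a bounded $N$-independent factor in the weight can produce any $\kappa>1$.
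\end{abstract}

\section{Introduction}

New microscopic statistics appear in a hermitian matrix model wherever the eigenvalue density vanishes. For an analytic potential an interior zero has even integer order. Janik \cite{J}, and independently Akemann and Vernizzi \cite{AV}, found nonanalytic potentials with $\rho(x)\sim|x|^\alpha$ for noninteger $\alpha$, and hence a continuum of scaling regimes. Janik approximated their scaling functions from the integrated density alone, by placing the zeroes of the orthogonal polynomial at its quantiles. He asked for exact scaling functions, for the limitations of this approximation, and for proofs of universality.

Here we follow this series to its end, where the density vanishes faster than every power. One might expect a single class there. We find a second continuous series, with elementary kernels and scaling functions, and we determine exactly which of its members can occur for a fixed even one-cut potential. All of those members occur for smooth potentials with the same asymptotic integrated density. At a flat zero, therefore, that asymptotic behaviour does not determine the class.

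The closest earlier result known to us is that of Butez, Garc\'ia-Zelada, Nishry and Wennman \cite{BGNW}. They show that particles of a planar Coulomb gas enter an uncharged region, and form the Bergman process there if it is simply connected. A flat zero looks like an uncharged interval on the microscopic scale. On the line, however, the limit retains a parameter that records the fine structure of the surrounding gas.

Section 2 recalls the known regimes and states the results. Section 3 constructs the potentials, and section 4 gives a convergence criterion. We apply it to log-concave densities in section 5 and to the new series in section 6. Section 7 proves the upper bound, and a discussion follows.

\section{Universality regimes}

A positive continuous density gives the sine kernel under mild smoothness assumptions \cite{LL}. Zeroes of even order were studied in \cite{ADMN}, and the quadratic zero gives the Painlev\'e II kernel \cite{BI,CK,Sh}. Freud weights give $-1<\alpha<0$, where the limit is known through a Riemann--Hilbert problem \cite{KM,CKM}. Eigenvalues also appear at an isolated zero of the effective potential outside the support \cite{Cl,FGSW}. For a measure independent of $N$, scaling limits and limit cycles are studied in \cite{ELW,EKLY}. None of these works treats a flat zero of the density for the weight $e^{-NV}$.

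Write $U^\mu(x)=\int\log|x-s|\,d\mu(s)$. A \emph{one-cut model} consists of an even continuous $V$ with $V(x)/\log|x|\to\infty$ at infinity, and an even probability measure $\mu$ with support $[-1,1]$ and continuous $U^\mu$, such that
\begin{equation}\label{EL}
V=2U^\mu\ \text{ on }[-1,1],\qquad V\ge 2U^\mu\ \text{ on }\R .
\end{equation}
These are the saddle point conditions, so $\mu$ is the limiting eigenvalue distribution. Its density, if it has one, is denoted by $\rho$. Let $\psi_n$ be the orthonormal polynomials for $e^{-NV}$ multiplied by the square root of the weight, and let $K_N(x,x')=\sum_{n<N}\psi_n(x)\psi_n(x')$.

Put $M(x)=\mu([0,x])$, extended to an odd function. The origin is a \emph{flat zero} if
\[
\lim_{x\downarrow0}M(sx)/M(x)=0\qquad\text{for all }0<s<1 .
\]
Define the microscopic scale by the usual counting rule $NM(r_N)=1$, and set
\[
\phi_N(y)=NM(r_Ny),\qquad I=(-1,1),\qquad \Omega=\{|y|>1\}.
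\]
At a flat zero
\begin{equation}\label{flat}
\phi_N\to0\ \text{ on }I,\qquad |\phi_N(y)-\phi_N(y')|\to\infty\ \text{ for distinct }y,y'\in\Omega .
\end{equation}
We say that the model has the \emph{scaling limit} $\K$ if $r_NK_N(r_Ny,r_Ny')\to\K(y,y')$ locally uniformly on $I^2$ as $N\to\infty$ through all integers.

For $\kappa>0$ put
\begin{equation}\label{kernel}
\K_\kappa(y,y')=\frac{\cot2\pi\theta}{\pi}\,\frac{\sinh\theta\big(t(y)-t(y')\big)}{y-y'},
\end{equation}
where
\[
t(y)=\log\frac{1+y}{1-y},\qquad 2\cos2\pi\theta=\kappa .
\]
We take $0<\theta<\frac14$ for $\kappa<2$, the limit $\theta\to0$ for $\kappa=2$, and $\theta$ imaginary for $\kappa>2$. In the variable $t$ this is the convolution kernel
\begin{equation}\label{symbol}
\frac{\cot2\pi\theta}{2\pi}\,\frac{\sinh\theta t}{\sinh(t/2)}
=\frac1{2\pi}\int_\R\frac{\kappa\,e^{ikt}\,dk}{\kappa+2\cosh2\pi k}.
\end{equation}
Thus $\kappa$ plays the role of a fugacity, and $\K_\kappa(y,y)$ increases strictly with it. Kernels of this general type are familiar from Gaudin's gas \cite{G} and from critical level statistics \cite{MCIN}.

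\begin{theorem}\label{series}
For every $\kappa\in(0,1]$ there is a one-cut model with scaling limit $\K_\kappa$ such that $V\in C^\infty(\R)$, $\rho=q\sqrt{1-x^2}$ with $q$ smooth and positive away from $0$, and $M(x)\sim e^{-1/\sqrt x}$ as $x\downarrow0$.
\end{theorem}

\begin{theorem}\label{bound}
If a one-cut model with a flat zero has a scaling limit $\K$, then $\K_1-\K$ is a positive semidefinite kernel. In particular
\[
\K(y,y)\le\frac1{3\sqrt3\,\pi\,(1-y^2)},
\]
and no $\K_\kappa$ with $\kappa>1$ occurs.
\end{theorem}

Theorem \ref{bound} needs no smoothness, and $\mu$ need not have a density. Together the two theorems say that the exponents which occur in (\ref{kernel}) are exactly $\frac16\le\theta<\frac14$.

These classes remain distinct after unfolding. Indeed, the unfolded variable is a multiple of $t$. The normalized cluster function at distance $\tau$ in $t$ is asymptotic to $(2\theta)^{-2}e^{-(1-2\theta)\tau}$, and its prefactor determines $\theta$.

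\begin{theorem}\label{regular}
Consider a one-cut model with a flat zero. Suppose that $\rho=\ell\rho_0$ on $(0,1)$, where $\rho_0$ is log-concave and $\ell$ is positive and Lipschitz on $[0,1]$.

{\rm(a)} The model has the scaling limit $\K_1$.

{\rm(b)} Suppose also that $r_N\phi_N(y)\to\infty$ for all $y>1$. Multiply the weight by $h(x)=\eta(1/x)$, where $\eta$ is smooth, positive, even and $1$-periodic, and $h(0)=1$. Put $w_0=\int_0^1\eta$ and $w_1=\exp\int_0^1\log\eta$. Then the new kernel satisfies
\[
\frac{w_0\,r_NK_N(r_Ny,r_Ny')}{\sqrt{h(r_Ny)h(r_Ny')}}\to\K_{w_0/w_1}(y,y')
\]
locally uniformly on $I^2$. Hence the rescaled correlation functions converge weakly on $I$ to those of $\K_{w_0/w_1}$.
\end{theorem}

For example, $\rho\propto e^{-1/|x|}\sqrt{1-x^2}$ satisfies all the hypotheses. With $\eta(s)=e^{g\cos2\pi s}$ one gets the modified Bessel function $\kappa=I_0(g)$, which takes every value in $[1,\infty)$.

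\begin{corollary}\label{wave}
In Theorems \ref{series} and \ref{regular}(a), as $N\to\infty$ through even integers,
\[
\psi_N(r_Ny)/\psi_N(0)\to\cosh\big(\theta\,t(y)\big)\quad\text{locally uniformly on }I.
\]
\end{corollary}

\begin{proof}
By the Christoffel--Darboux formula, the part of $(y-y')r_NK_N(r_Ny,r_Ny')$ that is even in $y$ is a constant times $\psi_N(r_Ny)\psi_{N-1}(r_Ny')$. It converges to $-\pi^{-1}\cot(2\pi\theta)\cosh(\theta t(y))\sinh(\theta t(y'))$. Take $y'=\frac12$ and divide by the value at $y=0$.
\end{proof}

\section{The potentials and their bulk densities}

The density for Theorem \ref{series} is a train of bumps that accumulates at the origin, over a much smaller background. Fix a smooth log-concave probability density $\beta$, positive exactly on $(0,1)$ and symmetric about $\frac12$. For $\lambda\in[0,1)$ let $\beta_j$ be its affine image on $(j+\lambda,j+1)$, again of mass one. Given numbers $\xi_j\in[0,1]$, to be chosen in section 6, put
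\[
T_j=e^{-\sqrt j}\Big(1+\frac{\xi_j}{j^2}\Big),\qquad m_j=T_j-T_{j+1},\qquad
\tilde\mu=\sum_{j\ge j_0}m_j\beta_j(s)\,ds .
\]
Since $m_j\sim e^{-\sqrt j}/(2\sqrt j)$, we can fix $j_0\ge4$, independently of $\xi$, so that all these $m_j$ are positive and $T_{j_0}<\frac14$.

Let $\rho_1$ be the density of the image of $\tilde\mu$ under $x=1/s$. All its derivatives tend to zero at the origin. Define
\begin{equation}\label{rho}
\rho(x)=\rho_1(|x|)+c\,e^{-1/|x|}\sqrt{1-x^2}=q(x)\sqrt{1-x^2},
\end{equation}
with $c>0$ fixed by normalization. Then $M(x)\sim e^{-1/\sqrt x}$, so the zero is flat and $r_N\sim(\log N)^{-2}$. The bound $\rho(x)\le Cx^{-2}e^{-1/\sqrt{|x|}}$ shows that $\phi_N'\to0$ locally uniformly on $I$.

Extend $q$ to $\R$ by $ce^{-1/|x|}$, and define $V$ by $V(0)=2U^\mu(0)$ and
\[
V'(x)=2\pi xq(x)-2\int_{-1}^1\frac{q(x)-q(s)}{x-s}\sqrt{1-s^2}\,ds .
\]
This $V$ is smooth and even, and it grows quadratically. The Cauchy transform of the semicircle shows that $(V-2U^\mu)'$ vanishes on $(-1,1)$ and equals $2\pi q(x)\sqrt{x^2-1}>0$ for $x>1$. So (\ref{EL}) holds.

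\subsection*{Replacing the density by point charges}

We need one global estimate. Call a measure $\nu$ of integer mass $n$ \emph{$C$-balanced} if some polynomial $E$ of degree $n$ satisfies
\[
\big|\log|E|-U^\nu\big|\le C\quad\text{on }\R .
\]
This property is invariant under affine maps. For the measures below it is also invariant under $x\mapsto1/x$. The new potential is $n\log|x|+U^\nu(1/x)-U^\nu(0)$, and one uses a multiple of $x^nE(1/x)$.

The next lemma is a variant of the standard discretization of potentials \cite{T}.

\begin{lemma}\label{discrete}
Let $\varrho$ be a compactly supported probability density with $A^{-1}\varrho_0\le\varrho\le A\varrho_0$, where $\varrho_0$ is log-concave. Then $n\varrho$ is $C_A$-balanced for every $n$. If the support lies in $[0,1]$, the error can be taken to be at most $C_A/(1+x^2)$.
\end{lemma}

\begin{proof}
Suppose a probability density $p$ has mean $\bar x$ and satisfies $p(x)\le B\sigma^{-1}e^{-|x-\bar x|/(B\sigma)}$. Then
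\begin{equation}\label{one}
\big|U^p(x)-\log|x-\bar x+i\sigma|\big|\le\frac{C_B\,\sigma^2}{\sigma^2+(x-\bar x)^2}.
\end{equation}
To see this, take $\bar x=0$ and $\sigma=1$. The claim is clear for bounded $x$. For large $x$ use $\log|1-s/x|=-s/x+O(s^2/x^2)$ on $|s|\le|x|/2$; the remaining range contributes an exponentially small amount.

A log-concave probability density satisfies this hypothesis with an absolute $B$, when $\sigma$ is its standard deviation. A comparable density therefore satisfies it with $B=B(A)$ and the same $\sigma$.

Cut $\varrho$ into $n$ intervals $I_k$ of equal mass and apply (\ref{one}) to each normalized piece. This gives one linear factor of $E$ per piece, with $\sigma_k\le|I_k|$. Choose $x_k\in I_k$ with $0<\varrho(x_k)\le1/(n|I_k|)$. The total error is at most
\begin{equation}\label{sum}
C\sum_k\frac{|I_k|^2}{|I_k|^2+(x-x_k)^2}.
\end{equation}

Let $G$ be the distribution function of $\varrho$, and put
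\[
d_k=\min\big(|G(x)-G(x_k)|,\,G(x_k),\,1-G(x_k)\big).
\]
As a function of its own primitive, $\varrho_0$ is nonnegative and concave. Hence $\varrho_0(x')\le2\varrho_0(x_k)$ whenever the $\varrho_0$-mass between $x_k$ and $x'$ is at most the $\varrho_0$-mass on each side of $x_k$. It follows that $\varrho\le2A^2\varrho(x_k)$ on the stretch of $\varrho$-mass $A^{-2}d_k$ leading from $x_k$ towards $x$. Thus $|x-x_k|\ge n|I_k|d_k/(2A^4)$.

Since $nG(x_k)\in[k-1,k]$, the sum $\sum_k(1+n^2d_k^2)^{-1}$ is bounded, and so is (\ref{sum}). The last assertion follows from (\ref{sum}) and $\sum|I_k|^2\le1$.
\end{proof}

\begin{lemma}\label{balanced}
For the densities of Theorem \ref{regular}, and for (\ref{rho}), the measure $N\mu$ is $C$-balanced with $C$ independent of $N$. In the second case $C$ is uniform for $0\le\lambda\le\lambda_0<1$.
\end{lemma}

\begin{proof}
Suppose $\mu=\sum p_i\mu_i$ is a finite mixture of compactly supported probability measures with bounded densities. Round the numbers $Np_i$ to integers with sum $N$. This changes the potential by $O(1)$, because each $U^{\mu_i}-U^{\mu_j}$ is bounded. By Lemma \ref{discrete} and inversion, it remains to treat $Z\tilde\mu$, where $ZT_{j_0}=n$ is an integer. Bounded $n$ are handled by $E=(s+i)^n$, so let $n$ be large.

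Translate by $-\lambda/2$, so that $\beta_j$ lies in $[j,j+1]$ and has mean $j+\frac12$. Let $J$ be the first index with $Zm_J<1$. Then $Zm_J\asymp1$, and for $j\ge J$ we have $Zm_j\le C$ and $ZT_j\le C\sqrt j$. Let $\mu_0$ be the measure with tails $\mu_0([s,\infty))=e^{-\sqrt s}$. We make three changes. Each preserves the mass and alters the potential by $O(1)$.

First, replace $T_j$ by $e^{-\sqrt j}$ for $j>J$. The difference is
\[
\sum_{j>J}Z(T_j-e^{-\sqrt j})(\beta_j-\beta_{j-1}),
\]
and its coefficients are $O(j^{-3/2})$.

Second, for $j>J$ replace the $j$th bump by $Z\mu_0|_{[j,j+1]}$, which now has the same mass. The two means differ by $O(j^{-1/2})$. By (\ref{one}) the potential at $s$ changes by at most
\[
C\sum_{j>J}Zm_j\Big(j^{-1/2}+\frac1{1+(s-j)^2}\Big)\le C .
\]

Third, let $s_*$ be the first point of $[J+1,\infty)$ at which $Ze^{-\sqrt{s_*}}$ is an integer. Then $s_*=J+O(1)$. Move the mass on $[J+1,s_*]$, which is less than one, to the bump $\beta_J$.

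The tail $Z\mu_0|_{[s_*,\infty)}$ is now balanced by Lemma \ref{discrete}. Indeed, its inverted density is proportional to $x^{-3/2}e^{-1/\sqrt x}$, which is log-concave on $(0,\frac14)$.

What remains is $\sum_{j\le J}a_j\beta_j$, of integer total mass, with $a_j\ge1$ for $j<J$. Lay the masses $a_j$ end to end and cut at the integers. For each $j$ this produces an integer multiple of $\beta_j$, and at most one convex combination of $\beta_j$ and $\beta_{j+1}$. Lemma \ref{discrete} and (\ref{one}) approximate these with errors $C/(1+(s-j)^2)$, whose sum is bounded.
\end{proof}

\section{Behaviour near the origin --- weighted polynomials}

We allow the weight $he^{-NV}$, where $h$ is bounded above and below by positive constants. Only Theorem \ref{regular}(b) uses $h\ne1$. Let $H_\pm\subset L^2(\R)$ be the Hardy spaces of the half-planes $\C_\pm$, and let $P_\pm$ be the orthogonal projections onto them. Thus $H_+$ carries the positive frequencies.

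We first identify the weighted polynomials with the kernel of a Toeplitz operator, a point of view familiar from \cite{MP}. Put
\[
u_N=e^{2\pi i\phi_N},\qquad
W(z)=\exp\Big(-\int\log(z-s)\,d\phi_N(s)\pm\frac{i\pi N}2\Big)\quad\text{in }\C_\pm .
\]
The boundary values $W_\pm$ are continuous, and equal a positive constant times $e^{-NU^\mu(r_Ny)\pm i\pi\phi_N(y)}$. We claim that
\[
\HN:=\{pW_+:\ \deg p<N\}=H_+\cap u_NH_- .
\]
The inclusion from left to right follows from $W=O(|z|^{-N})$. Conversely, let $f\in H_+$ and $\bar u_Nf\in H_-$. Then $f/W$ in $\C_+$ and $(\bar u_Nf)/W$ in $\C_-$ have the same boundary values, so they form an entire function. It is $O((1+|z|)^N|\mathrm{Im}\,z|^{-1/2})$, hence a polynomial. Its degree is less than $N$ because $f\in L^2$.

Give $\HN$ the norm
\[
\|f\|_N^2=\int|f|^2h_N,\qquad h_N(y)=\big(he^{-N(V-2U^\mu)}\big)(r_Ny).
\]
Its reproducing kernel $R_N$ satisfies
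\begin{equation}\label{RK}
r_NK_N(r_Ny,r_Ny')=\sqrt{h_N(y)h_N(y')}\;e^{-i\pi(\phi_N(y)-\phi_N(y'))}R_N(y,y').
\end{equation}
On $\HN$ this norm is uniformly equivalent to the $L^2$ norm. Indeed, $h_N$ is bounded, and $u_N=(-1)^N$ for $|y|>1/r_N$. Since $f\perp\bar u_Nf$,
\begin{equation}\label{equiv}
2\|f\|^2=\|f-(-1)^N\bar u_Nf\|^2\le4\int_{|y|\le1/r_N}|f|^2 .
\end{equation}

If $N\mu$ is $C$-balanced, there is $c=c(C)>0$ such that
\begin{equation}\label{angle}
\|g+u_Nf\|^2\ge c\,(\|g\|^2+\|f\|^2),\qquad g\in H_-,\ f\in H_+ .
\end{equation}
The argument is of Helson--Szeg\H o type \cite{HS}. Take the balancing polynomial $E$ for $d\phi_N$ and reflect its zeroes into $\C_-$. Then $D=EW_+$ belongs to $H^\infty(\C_+)$, and $e^{-C}\le|D|\le e^C$ on $\R$. Moreover $u_N=\Theta D/\bar D$, where $\Theta=\bar E/E$ is a Blaschke product. Hence $\bar D(g+u_Nf)=\bar Dg+\Theta Df$ is an orthogonal sum, which gives (\ref{angle}).

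Since $\HN^\perp$ is the closure of $H_-+u_NH_+$, it follows from (\ref{angle}) that
\begin{equation}\label{dist}
\mathrm{dist}(v,\HN)\le c^{-1/2}\big(\|P_-v\|+\|P_+(\bar u_Nv)\|\big),\qquad v\in L^2(\R).
\end{equation}

\subsection*{The limiting space}

For $w_0,w_1>0$ let $X$ be the space of pairs $(a,b)\in H_+\times H_-$ with $a=b$ on $I$, normed by
\[
\|(a,b)\|_X^2=w_0\int_I|a|^2+w_1\int_\Omega(|a|^2+|b|^2).
\]
The map $t$ sends $\C_\pm$ to the strips $0<\pm\mathrm{Im}\,t<\pi$, and sends $I$ to $\R$. On $I$ write $a=b=\sqrt{t'}\,F\circ t$, with $F(t)=(2\pi)^{-1/2}\int\hat F(k)e^{ikt}dk$. By the Paley--Wiener theorem for a strip, $X$ consists of all $F$ for which
\[
\|(a,b)\|_X^2=\int_\R(w_0+2w_1\cosh2\pi k)\,|\hat F(k)|^2dk
\]
is finite. By (\ref{symbol}), the reproducing kernel of $X$ on $I$ is $w_0^{-1}\K_{w_0/w_1}$.

\subsection*{A convergence criterion}

Let $\Delta$ be a bounded open set. Call a bounded sequence $f_N$ in $L^2(\Delta)$ \emph{positive} if $\|P_-(\chi f_N)\|\to0$ for all $\chi\in C_c^\infty(\Delta)$. Call it \emph{negative} if $\bar f_N$ is positive. The words refer to the sign of the frequencies. We use three facts.
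\begin{itemize}
\item[(i)] If $f_N\in H_+$ and $f_N\wto a$, then $f_N-a$ is positive. This holds because $[P_-,\chi]$ is compact.
\item[(ii)] A positive sequence tends weakly to zero. For any weak limit $f$, the function $\chi f\in H_+$ has compact support and so vanishes.
\item[(iii)] If $f_N$ is positive and $g_N$ is negative, then $\int\chi f_N\bar g_N\to0$. This follows from $H_+\perp H_-$ after inserting a second cutoff.
\end{itemize}

\begin{lemma}\label{osc}
On an interval $\Delta$ let $\phi'=\ell\varrho$, with both factors locally Lipschitz. Suppose that $\varrho\ge\Lambda>0$ is unimodal, that $A^{-1}\le\ell\le A$, and that $\ell$ has total variation at most $A$. Then
\[
\|P_-(\chi e^{2\pi i\phi})\|\le C_A\|\chi'\|_1\Lambda^{-1/2},\qquad\chi\in C_c^\infty(\Delta).
\]
\end{lemma}

\begin{proof}
For $k\ge0$ the derivative of $1/(\phi'+k)$ is bounded by $C_A(|\varrho'|+\varrho|\ell'|)/(\varrho+k)^2$. So the supremum and the variation of $1/(\phi'+k)$ are at most $C_A/(\Lambda+k)$. An integration by parts gives $|\int\chi e^{2\pi i(\phi+ky)}dy|\le C_A\|\chi'\|_1/(\Lambda+k)$. Now square and integrate over $k$.
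\end{proof}

We adapt the oscillating test functions of Murat and Tartar \cite{MT}. A \emph{corrector with constant $w_1>0$} on $\Delta$ is a bounded sequence $c_N$ in $L^2(\Delta)$ such that
\begin{equation}\label{corr}
c_N-1\text{ is positive},\qquad \bar u_Nc_N\text{ is negative},\qquad h_Nc_N=w_1+g_N+u_Ne_N
\end{equation}
for some negative $g_N$ and positive $e_N$.

\begin{proposition}\label{criterion}
Suppose that (\ref{angle}) holds uniformly in $N$, that $\phi_N'\to0$ locally uniformly on $I$, and that $h_N\wto w_0$ on $I$. Suppose that every set $\{s_1<|y|<s_2\}$ with $1<s_1<s_2$ carries a corrector with constant $w_1$. Then $R_N\to w_0^{-1}\K_{w_0/w_1}$ locally uniformly on $I^2$.
\end{proposition}

\begin{proof}
\emph{Compactness.} Let $f_N=p_NW_+\in\HN$ be bounded. Along a subsequence $f_N\wto a$ and $\bar u_Nf_N\wto b$. Since $u_N\to1$ on $I$, the pair $(a,b)$ lies in $X$.

Fix $s<1$ and multiply $p_NW$ in $\C_\pm$ by
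\[
\exp\Big(\int_{-s}^s\log(z-x)\,d\phi_N(x)\mp i\pi\phi_N(s)\Big).
\]
This factor tends to $1$ uniformly in the disc $|z|<s$. The product is analytic in that disc and is $O(|\mathrm{Im}\,z|^{-1/2})$, so the products form a normal family. Hence $f_N\to a$ locally uniformly on $I$. The same argument bounds point evaluations on $\HN$, uniformly for large $N$ and on compact subsets of $I$.

\emph{Pairing with the corrector.} By (i), $f_N-a$ is positive and $\bar u_Nf_N-b$ is negative. So (ii), (iii) and (\ref{corr}) give, for $\chi\in C_c^\infty(\Omega)$,
\begin{equation}\label{pair}
\int\chi c_N\bar f_Nh_N\to w_1\int\chi\bar a,\qquad
\int\chi u_N\bar c_N\bar f_Nh_N\to w_1\int\chi\bar b .
\end{equation}
For the second limit we used $h_Nu_N\bar c_N=u_N(w_1+\bar g_N)+\bar e_N$.

\emph{Test functions.} Let $(a_1,b_1)\in X$ and $\eps>0$. Choose $\chi_0\in C_c^\infty(I)$ and $\chi_1,\chi_2\in C_c^\infty(\Omega)$ with
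\[
\|a_1-\chi_0-\chi_1\|+\|b_1-\chi_0-\chi_2\|<\eps,
\]
and put $v_N=\chi_0+\chi_1c_N+\chi_2u_N\bar c_N$. By (\ref{corr}), $v_N\wto\chi_0+\chi_1$ and $\bar u_Nv_N\wto\chi_0+\chi_2$, and
\[
\limsup\big(\|P_-v_N\|+\|P_+(\bar u_Nv_N)\|\big)\le\eps .
\]
By (\ref{dist}) there are $\tilde v_N\in\HN$ with $\limsup\|v_N-\tilde v_N\|=O(\eps)$. Every limiting pair of $\tilde v_N$ is therefore within $O(\eps)$ of $(a_1,b_1)$ in $X$.

\emph{Identification.} Let $y_N\to y\in I$. The sequence $f_N=R_N(\cdot,y_N)$ is bounded; let $(a,b)$ be any limiting pair. Pass to the limit in
\[
\langle\tilde v_N,f_N\rangle_N=\tilde v_N(y_N),
\]
using (\ref{pair}) on $\Omega$ and locally uniform convergence on $I$. This gives $\langle(a_1,b_1),(a,b)\rangle_X=a_1(y)+O(\eps)$, with a constant independent of the cutoffs. Thus $(a,b)$ is the reproducing element of $X$ at $y$. Since $y_N$ and the subsequence were arbitrary, the proposition follows.
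\end{proof}

The map $f(y)\mapsto\overline{f(-y)}$ preserves $H_\pm$ and fixes $u_N$ and, for even $h$, $h_N$. It is therefore enough to construct correctors on one half of $\Omega$.

\section{An example --- log-concave densities}

\begin{proof}[Proof of Theorem \ref{regular}]
Lemma \ref{balanced} gives (\ref{angle}). Flatness forces $\rho_0$ to be nondecreasing near $0$. On a bounded range of $y>0$ we therefore have $\phi_N'=\ell(r_Ny)\varrho_N(y)$, where $\varrho_N(y)=Nr_N\rho_0(r_Ny)$ is nondecreasing for large $N$. Consequently
\[
\varrho_N(y)\le\frac{C\phi_N(s)}{s-y}\quad(y<s),\qquad \varrho_N(y)\ge\frac{c\,\phi_N(s)}{s}\quad(y\ge s).
\]
By (\ref{flat}), $\varrho_N$ tends locally uniformly to $0$ on $[0,1)$ and to $\infty$ on $(1,\infty)$. Lemma \ref{osc} shows that $u_N$ is positive on the latter set. When $h=1$, the sequence $c_N=1$ is then a corrector with $w_1=1$. Proposition \ref{criterion} and (\ref{RK}) give (a).

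For (b) put $s_N(y)=-1/(r_Ny)$. On bounded sets $h_N=\eta(s_N)$ for large $N$, so $h_N\wto w_0$. Write $\log\eta(s)=\sum\gamma_ne^{2\pi ins}$, so that $w_1=e^{\gamma_0}$, and take
\[
c_N=\exp\Big(-\sum_{n>0}\gamma_ne^{2\pi ins_N}\Big),\qquad
h_Nc_N=w_1\exp\sum_{n<0}\gamma_ne^{2\pi ins_N}.
\]
Both expand in absolutely convergent Fourier series in $s_N$. By Lemma \ref{osc}, $e^{2\pi ins_N}$ is positive for $n>0$. So is $e^{2\pi i(\phi_N-ns_N)}$ for $n\ge0$. Indeed, its phase has derivative $(\ell(r_Ny)-ns_N'/\varrho_N)\varrho_N$, and $s_N'/\varrho_N$ is monotone and tends to zero by hypothesis. This verifies (\ref{corr}) with $e_N=0$.
\end{proof}

Proposition \ref{criterion} does not require $\mu$ to be independent of $N$. For even $N$ the proof of (a) applies to $\rho\propto|x|^{\alpha}\sqrt{1-x^2}$ with $\alpha\to\infty$ and $\alpha=o(\log N)$. Each half of $N\mu$ is then log-concave and has integer mass, and $\phi_N'(y)\sim(\alpha+1)|y|^\alpha$. In this sense $\K_1$ is the end point of Janik's series.

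\subsection*{Comparison with the approximation by zeroes}

For even $N$ the prescription of \cite{J} places the positive zeroes where $\phi_N$ is a half-integer. The logarithm of the resulting normalized wavefunction at $y\in I$ is
\[
\int_0^\infty\log\Big|1-\frac{y^2}{s^2}\Big|\;d\Big(\lfloor\phi_N(s)+\tfrac12\rfloor-\phi_N(s)\Big).
\]
In Theorem \ref{regular}(a) this tends to zero. To see it, fix $s_0\in(|y|,1)$. The range $s<s_0$ contributes $o(1)$. On the rest, an integration by parts tests a bounded sawtooth function of $\phi_N$ against an integrable function. The sawtooth tends to zero pointwise on $(s_0,1)$. It tends to zero weakly on $(1,\infty)$ by Weyl's criterion, since Lemma \ref{osc} gives $u_N^n\wto0$ for $n\ne0$.

The approximate scaling function is thus the constant $1$, while the exact one is $\cosh(t(y)/6)$. They differ by less than $2\%$ for $|y|\le\frac12$, but their ratio is unbounded as $|y|\to1$.

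\section{The continuous series --- $0<\kappa\le1$}

We now prove Theorem \ref{series}, using (\ref{rho}) and $h=1$. By sections 3 and 4, it suffices to construct a corrector with $w_1=1/\kappa$.

Put $L=1/r_N\sim(\log N)^2$, and map $y<-1$ to $\sigma=-1/y\in(0,1)$. The unitary map $f\mapsto\sigma^{-1}f(-1/\sigma)$ preserves $H_\pm$, so it preserves (\ref{angle}) and positivity. The background in (\ref{rho}) contributes $o(1)$ to $\phi_N$ on bounded sets, and so has no effect on (\ref{corr}). On compact subsets of $(0,1)$ we may therefore take
\[
u_N(\sigma)=\exp\big(-2\pi iN\tilde\mu([L\sigma,\infty))\big).
\]
In the gap $j<L\sigma<j+\lambda$ this equals the constant $\omega_{N,j}=e^{-2\pi iNT_j}$. On the bumps it oscillates rapidly. Set $\omega_{N,j}=1$ for $j<j_0$, so that $\omega_N\in\mathbb T^{\mathbb Z}$, where $\mathbb T$ is the unit circle. Let $S$ be the shift $(S\omega)_j=\omega_{j+1}$.

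\subsection*{Choosing the phases}

\begin{lemma}\label{phases}
The $\xi_j$ can be chosen, independently of $\lambda$, with the following property. For every continuous $\Phi$ on $\mathbb T^{\mathbb Z}$ and all $0<\sigma_1<\sigma_2<1$, the average of $\Phi(S^j\omega_N)$ over $\sigma_1L\le j\le\sigma_2L$ tends to the Haar integral of $\Phi$ as $N\to\infty$.
\end{lemma}

\begin{proof}
We may replace $L$ by $(\log N)^2$. It is enough to treat rational $\sigma_i$ and a countable dense set of $\Phi$, each depending on finitely many coordinates.

Take the $\xi_j$ independent and uniform. For the relevant $j$, the number $NT_j$ is uniform on an interval of length $Nj^{-2}e^{-\sqrt j}\ge N^\delta$, for some $\delta>0$ and all large $N$. So the $\omega_{N,j}$ are independent in $j$, and each is within $N^{-\delta}$ of uniform in total variation. The expectation of the average therefore has the required limit.

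By the bounded differences inequality, a deviation larger than $\eps$ has probability at most $2e^{-c\eps^2(\log N)^2}$. This is summable in $N$, so almost every $\xi$ works by the Borel--Cantelli lemma.
\end{proof}

\subsection*{The stationary problem}

As in stochastic homogenization \cite{PV}, we solve (\ref{corr}) on a probability space and transfer the solution to finite $N$. Let $\Xi=\mathbb T^{\mathbb Z}\times[0,1)$ carry the uniform measure, with expectation $\E$. Define
\[
\tau_s(\omega,x)=(S^{\lfloor x+s\rfloor}\omega,\{x+s\}),\qquad v(\omega,x)=\omega_0\mathbf 1_{x<\lambda}.
\]
The flow $\tau_s$ is ergodic, so the spectral theorem gives
\[
L^2(\Xi)=\C\oplus\HH_+\oplus\HH_-,\qquad \HH_-=\{\bar\Phi:\Phi\in\HH_+\}.
\]
Here $\HH_+$ is the closed span of the functions $\Gamma*\Phi=\int\Gamma(s)\,\Phi\circ\tau_{-s}\,ds$ with $\hat\Gamma\in C_c^\infty(0,\infty)$.

Let $\mathcal A$ be the uniformly closed algebra generated by the products $\Phi_1(\omega)\Phi_2(x)$, with $\Phi_1$ continuous and $\Phi_2$ bounded and measurable. It contains $v$, is dense in $L^2(\Xi)$, and is preserved by convolution with $\Gamma$. For $\Phi\in\mathcal A$ put
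\[
\Phi_N(\sigma)=\Phi\big(\tau_{L\sigma}(\omega_N,0)\big).
\]
Lemma \ref{phases} gives $\Phi_N\wto\E\Phi$ on $(0,1)$. Hence, for bounded $\chi$,
\begin{equation}\label{iso}
\int_0^1\chi\,\Phi_N\bar\Psi_N\to\E(\Phi\bar\Psi)\int_0^1\chi .
\end{equation}
By approximation and a diagonal argument, every $\Phi\in L^2(\Xi)$ then defines a sequence $\Phi_N$, uniquely up to sequences tending to zero in $L^2(0,1)$. This extension is linear, satisfies (\ref{iso}), and respects conjugation and multiplication by $v$.

Write $u_N=v_N+o_N$, where $o_N$ is the restriction of $u_N$ to the bumps.

\begin{lemma}\label{transfer}
If $\Phi\in\HH_+$, then $\Phi_N$ is positive on $(0,1)$. For every $\Phi\in L^2(\Xi)$, the sequence $o_N\Phi_N$ is positive on $(0,1)$.
\end{lemma}

\begin{proof}
By (\ref{iso}) it suffices to check each claim on a set with dense span.

For $\Phi\in\mathcal A$ we have $(\Gamma*\Phi)_N=\Gamma_L*\Phi_N$, where $\Gamma_L(\sigma)=L\Gamma(L\sigma)$. The difference $\chi(\Gamma_L*\Phi_N)-\Gamma_L*(\chi\Phi_N)$ tends to zero in $L^2(\R)$, and its second term lies in $H_+$. This proves the first claim.

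For the second, only the values of $\Phi$ at $x>\lambda$ matter. So take $\Phi=\Phi_1\Phi_2$ with $\Phi_2\in C_c^\infty(\lambda,1)$. Then $\chi o_N\Phi_N$ is a sum of $O(L)$ terms, one for each bump. On the support of each term the phase has derivative $LNm_j\beta_j(L\sigma)$, which is unimodal and at least $N^\delta$ for some $\delta>0$. Lemma \ref{osc} gives $\|P_-(\chi o_N\Phi_N)\|=O(LN^{-\delta/2})\to0$.
\end{proof}

For $G\in\C\oplus\HH_-$ and $f\in\HH_+$ define
\[
\mathcal E_\lambda(G,f)=\E\big(|G|^2+|f|^2+2\,\mathrm{Re}\,\bar Gvf\big).
\]
This form is coercive:
\begin{equation}\label{coercive}
\mathcal E_\lambda(G,f)\ge c\,\E(|G|^2+|f|^2),\qquad\text{uniformly for }\lambda\le\lambda_0<1 .
\end{equation}
To prove it, take $\chi\in C_c^\infty(0,1)$ with $\|\chi\|=1$ and $\|P_+\chi\|\le\eps$; a modulated cutoff will do. By (\ref{iso}), Lemma \ref{transfer} and facts (ii) and (iii),
\[
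\|\chi(G_N+u_Nf_N)\|^2\to\mathcal E_\lambda(G,f).
\]
The functions $\chi G_N$ and $\chi f_N$ lie within $O(\eps)+o(1)$ of $H_-$ and $H_+$ respectively. Apply (\ref{angle}) to their projections, and let $N\to\infty$ and then $\eps\to0$. The constant is uniform by Lemma \ref{balanced}.

Now define, for $0\le\lambda\le1$,
\begin{equation}\label{kappa}
\kappa(\lambda)=\inf\{\mathcal E_\lambda(1+g,f):\ g\in\HH_-,\ f\in\HH_+\}.
\end{equation}
For $\lambda<1$, (\ref{coercive}) shows that $\kappa=\kappa(\lambda)>0$ and that there is a unique minimizer $(g,f)$. Its variational equations are
\[
1+g+vf\perp\HH_-,\qquad f+\bar v(1+g)\perp\HH_+ ,
\]
and they imply $\kappa=\E(1+g+vf)$.

Rotating all the $\omega_j$ by a common angle commutes with the flow and multiplies $v$ by a phase. That phase can be absorbed in $f$, so uniqueness shows that $g$ is rotation invariant. Hence $\E\,\bar v(1+g)=0$, and
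\begin{equation}\label{cell}
1+g+vf-\kappa\in\HH_+,\qquad f+\bar v(1+g)\in\HH_- .
\end{equation}

Set $c_N=\kappa^{-1}(1+g_N+u_Nf_N)$. Up to terms tending to zero in norm,
\begin{align*}
\kappa(c_N-1)&=(1+g+vf-\kappa)_N+o_Nf_N,\\
\kappa\,\bar u_Nc_N&=\big(f+\bar v(1+g)\big)_N+\bar o_N(1+g)_N .
\end{align*}
By (\ref{cell}) and Lemma \ref{transfer}, the first sequence is positive and the second is negative. The third condition in (\ref{corr}) holds by definition, with $w_1=1/\kappa$. Proposition \ref{criterion} and (\ref{RK}) show that the model has the scaling limit $\K_{\kappa(\lambda)}$.

\subsection*{The range of $\kappa$}

For $\lambda=0$ we have $v=0$, so $\kappa(0)=1$.

Multiplication by $v$ and by $\bar v$ depends strongly continuously on $\lambda$. The linear operator in the variational equations is therefore strongly continuous. By (\ref{coercive}) its inverse is locally uniformly bounded, so the inverse is strongly continuous too. Thus $\kappa$ is continuous on $[0,1)$.

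As an infimum of continuous functions, $\kappa$ is upper semicontinuous on $[0,1]$. To show that $\kappa(\lambda)\to0$ as $\lambda\to1$, it therefore suffices to prove $\kappa(1)=0$. We use the argument of Coburn's lemma \cite{Co}.

For $\lambda=1$ we have $|v|=1$, and $\kappa(1)$ is the squared distance from $1$ to $\HH_-+v\HH_+$. So $\kappa(1)=\E Y$, where $Y$ is the projection of $1$ onto the orthogonal complement of that space. We have $Y\in\C\oplus\HH_+$ and $\bar vY\in\C\oplus\HH_-$. Since $Y$ is rotation invariant, in fact $\bar vY\in\HH_-$.

The map $\omega\mapsto\bar\omega$ preserves the measure, commutes with the flow and turns $v$ into $\bar v$. Hence $Y'(\omega,x)=Y(\bar\omega,x)$ satisfies $Y'\in\C\oplus\HH_+$ and $vY'\in\HH_-$. The product of two elements of $\HH_+$, or of two elements of $\HH_-$, has mean zero. Therefore
\[
(\E Y)^2=\E(YY')=\E(\bar vY\cdot vY')=0 .
\]
By the intermediate value theorem, $\kappa(\lambda)$ takes every value in $(0,1]$ for $\lambda\in[0,1)$. This proves Theorem \ref{series}. \qed

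\section{Why the series stops at $\kappa=1$}

\begin{proof}[Proof of Theorem \ref{bound}]
We first find a subsequence along which $u_N\wto0$ on $\Omega$. This is where we use that the potential does not depend on $N$.

By flatness, $r_N/r_n\to1$ uniformly for $n\le N<2n$. When testing against $\chi\in C_c(\Omega)$ we may therefore replace $u_N(y)$ by $e^{2\pi iNM(r_ny)}$. For large $n$, summing a geometric series gives
\[
\frac1n\sum_{N=n}^{2n-1}\Big|\int\chi\,e^{2\pi iNM(r_ny)}dy\Big|^2
\le\iint\frac{|\chi(y)\chi(y')|\,dy\,dy'}{\max(1,|\phi_n(y)-\phi_n(y')|)} .
\]
The right side tends to zero by (\ref{flat}). A diagonal argument over a countable dense set of $\chi$ gives the subsequence.

Let $\varphi\in C_c(I)$. Then
\[
\iint\bar\varphi(y)R_N(y,y')\varphi(y')\,dy\,dy'
=\max_{f\in\HN}\Big(2\,\mathrm{Re}\int f\bar\varphi-\|f\|_N^2\Big).
\]
The maximizers satisfy $\|f_N\|_N\le\|\varphi\|$, so they are bounded in $L^2$ by (\ref{equiv}). Along a further subsequence $f_N\wto a$ and $\bar u_Nf_N\wto b$. We have $(a,b)\in X$ because $u_N\to1$ on $I$.

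For a bounded set $\Delta\subset\Omega$, expand $\int_\Delta|f_N-a-u_Nb|^2\ge0$ and use $u_N\wto0$. This gives
\[
\liminf\int_\Delta|f_N|^2\ge\int_\Delta(|a|^2+|b|^2).
\]
Since $h_N=1$ on any bounded set for large $N$, it follows that $\liminf\|f_N\|_N^2\ge\|(a,b)\|_X^2$, with $w_0=w_1=1$. By (\ref{RK}) we also have $R_N\to\K$. Hence
\[
\iint\bar\varphi\,\K\,\varphi\le2\,\mathrm{Re}\int a\bar\varphi-\|(a,b)\|_X^2\le\iint\bar\varphi\,\K_1\,\varphi .
\]
Both kernels are continuous, so the inequality on the diagonal follows. Finally, $\K_\kappa(y,y)>\K_1(y,y)$ for $\kappa>1$ by (\ref{symbol}).
\end{proof}

\section{Discussion}

For fixed even one-cut potentials with a flat zero, the kernel $\K_\kappa$ with $\kappa>0$ occurs as a scaling limit exactly when $\kappa\le1$. All these values arise from smooth potentials with $M(x)\sim e^{-1/\sqrt x}$. In our construction the class depends only on the fraction $\lambda$ of each period that is left almost empty, and not on the shape of the bumps.

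The counting rule $NM(r_N)=1$ identifies the correct length scale in all these examples, but not the number of eigenvalues. It assigns two eigenvalues to $(-r_N,r_N)$. The true mean tends to infinity, because $\K_\kappa(y,y)$ is not integrable on $I$.

Several questions remain open. The kernels are explicit, but we know the relation between $\lambda$ and $\kappa$ only through (\ref{kappa}), and the numbers $\xi_j$ come from a probabilistic argument. We have not described the crossover at $|y|=1$, and Theorem \ref{bound} does not say that every scaling limit belongs to the series. Our method also gives no closed formula for the scaling function at finite $\alpha$.

\end{document}
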